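\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The Price of Marginal Calibration\\in Serial Inventory Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal stock levels of a serial inventory system are recursively selected quantiles: each is computed among the scenarios that the earlier levels cover. Newsvendor heuristics and ordinary conformal calibration ignore this selection and use one marginal quantile per echelon. We determine how much cost that can add. Bonferroni calibration and the Shang--Song heuristic have unbounded worst-case ratios, the latter already with two echelons. A different choice of levels costs at most $2.59/\alpha$ times the optimum, where $\alpha$ is the optimal service level, for every depth and all independent demands. For normal, Gamma, compound Poisson and all other infinitely divisible demands without negative jumps, its worst-case ratio tends to $2$ as $\alpha\to1$, and no choice of levels does better. For arbitrarily dependent demand and $n$ echelons, the corresponding limit is exactly $(1+\sqrt{4n-3})/2$. Under independence, $r$ rounds of selection achieve a ratio $1+O(r^{-1/2})$, however deep the system is. As an application, contextual serial inventory reduces, up to a constant factor, to separate quantile regressions and one conformal shift. The resulting policy has finite-sample service and cost guarantees that require only finite means.
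\end{abstract}

\section{Introduction}

A single stocking location should hold a quantile of its lead-time demand. For this reason quantile regression and conformal prediction apply directly to the newsvendor \citep{cao}. In the serial model of \citet{clark}, the quantiles are coupled. \citet{yang} write each optimal level as a quantile among the \emph{survivors}, the scenarios covered by all downstream levels. They calibrate these quantiles one after another, with a fresh data fold for each echelon. They also show that Bonferroni calibration, which ignores the selection, keeps a positive cost gap even with unlimited data.

That result leaves two questions. How large is the gap for the best marginal levels? If it is too large, how much selection is needed to close it? The first question also concerns a long-standing practice. Since \citet{shang}, a standard way to set serial stock levels has been to solve separate newsvendor problems. These heuristics perform well numerically. To our knowledge, none of them has a cost guarantee that is uniform over demand laws and depths.

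We have four main results.
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}

\item \emph{Independent demand.} One explicit marginal rule is within a constant factor of optimal at every depth (Theorem~\ref{thm:constant}). For the usual demand families at high service, the best possible factor is exactly $2$, and this rule attains it (Theorem~\ref{thm:two}). The Bonferroni and Shang--Song rules have no finite factor (Proposition~\ref{prop:standard}).

\item \emph{Dependent demand.} Survivor quantiles stay optimal under arbitrary dependence, provided each is conditioned on the information available at its decision. The best marginal rule then loses exactly $(1+\sqrt{4n-3})/2$ at high service (Theorem~\ref{thm:dependent}).

\item \emph{Bounded selection.} Under independence, $O(\varepsilon^{-2})$ rounds of selection give cost within $1+\varepsilon$ of optimal. The number of rounds does not depend on the number of echelons (Theorem~\ref{thm:rounds}).

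\item \emph{Decision guarantees for learned policies.} The cost of any fitted policy is controlled by the sum of its excess pinball risks. One conformal shift then gives the optimal customer service level at a vanishing relative cost (Theorem~\ref{thm:learning}).
\end{enumerate}

\section{Problem Setup}
\label{sec:setup}

Echelons are numbered $1,\ldots,n$, starting at the customer. The echelon holding costs are $h_k>0$ and the backlog penalty is $p>0$. Put $H_k=\sum_{j\ge k}h_j$, $H_{n+1}=0$, and
\[
 \alpha_k=\frac{p+H_{k+1}}{p+H_1},\qquad
 \beta_k=\frac{\alpha_k}{\alpha_{k-1}},\qquad
 \alpha=\alpha_n=\frac{p}{p+H_1}.
\]
We call $\alpha$ the optimal service level. \emph{High service} means $H_1/p\to0$.

A planning cycle has a context $X$ and integrable window demands, which occur in the order $D_{n-1},\ldots,D_0$. Write $C_k=D_0+\cdots+D_{k-1}$ and $Y=C_n$. The information available to echelon $k$ is $\F_k$, where
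\[
 \sigma(X)=\F_n\subseteq\F_{n-1}\subseteq\cdots\subseteq\F_0
\]
and $D_k$ is $\F_k$-measurable. Thus $C_k$ is the demand still to come when echelon $k$ decides.

A \emph{policy} is an integrable vector $x_n\ge\cdots\ge x_1$ with $x_k$ measurable with respect to $\F_k$. Here $x_k$ is the total supply released to echelon $k$ for the cycle. Put $x_0=\min(x_1,Y)$. The backlog, the stock on hand at stage $k$, and the stock on hand at stages $1,\ldots,k$ are
\[
 B=Y-x_0,\qquad I_k=x_k-x_{k-1},\qquad O_k=x_k-x_0.
\]
All three are nonnegative. The cost is
\begin{equation}
 c(x)=pB+\sum_kH_kI_k=pB+\sum_kh_kO_k=(p+H_1)B+\sum_kh_k(x_k-Y).
 \label{eq:cost}
\end{equation}
Let $G(x)=\E c(x)$, and let $G^*$ be its infimum over all policies.

Stock levels $s_k$, measurable with respect to $\F_k$, define the \emph{base-stock policy}
\[
 q_k=Y-C_k+s_k,\qquad x_k=\min_{j\ge k}q_j .
\]
We write $G(s)$ for its cost and allow $s_k=+\infty$. With $C_0=s_0=0$,
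\begin{equation}
 Y-x_k=\max_{j\ge k}(C_j-s_j),\qquad k=0,\ldots,n.
 \label{eq:max}
\end{equation}

Several results use the following independence condition.
\begin{itemize}
\item[(I)] Given $X$, the window $D_{k-1}$ is independent of $\F_k$ for every $k$.
\end{itemize}
The windows need not be identically distributed or nonnegative. Only $Y$ and the filtration enter \eqref{eq:cost}. Hence (I) also covers ARMA demand with independent innovations, on taking the forecast revisions as windows.

We use one classical fact: under (I), given $X$, the infimum over all policies equals the infimum over constant finite levels \citep{clark,chen}. For i.i.d.\ per-period demand, $G(s)$ and $G^*$ are the long-run average costs of the Clark--Scarf system without pipeline inventory \citep{vanhoutum}. The pipeline cost is a nonnegative constant, so our upper bounds on ratios remain valid when it is included. It is negligible in our lower-bound examples.

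\section{Method}
\label{sec:method}

The \emph{sequential rule} chooses levels that satisfy
\begin{equation}
 \Pbb(C_j\le s_j\text{ for all }j\le k\mid\F_k)=\alpha_k,\qquad k=1,\ldots,n.
 \label{eq:nested}
\end{equation}
Under (I), these are the targets of \citet{yang}. Level $s_k$ is a $\beta_k$-quantile among survivors, so it cannot be fitted before $s_1,\ldots,s_{k-1}$.

A \emph{marginal rule} fixes $b\in(0,1]^n$ from the costs alone and sets
\[
 s_k=\inf\{t:\Pbb(C_k\le t\mid\F_k)\ge b_k\}.
\]
Its $n$ quantiles can be fitted separately. Bonferroni calibration uses $b_k=1-h_k/(p+H_1)$. The choices $b_k=\alpha_k$ and $b_k=\beta_k$ give the lower and upper newsvendor bounds of \citet{shang}, whose heuristic averages the two. We propose the \emph{suffix rule},
\begin{equation}
 b_k=\beta_k\beta_{k+1}\cdots\beta_n=\frac{p}{p+H_k}.
 \label{eq:suffix}
\end{equation}
Each echelon thereby spends the failure budget of all remaining stages.

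The \emph{$r$-round rule} lies between these extremes. It has an offset $j\in\{1,\ldots,r\}$ and four steps.
\begin{enumerate}
\item Put $\eta=r^{-1/2}$ and round each $H_k$ up to the nearest $H_1(1+\eta)^{-i}$, $i\ge0$. Merge consecutive stages with equal rounded cost and add their windows. All but the most upstream level of each merged group are set to $+\infty$.
\item Cut the merged chain after every stage whose index is congruent to $j$ modulo $r$.
\item Treat each block as a serial system with its own windows, its rounded local holding costs, and penalty $p$. Apply the sequential rule to it.
\item Starting from the customer, add to each block's levels the top level of the chain below it.
\end{enumerate}
The blocks are processed in parallel. Each has at most $r$ stages, so there are $r$ successive rounds of fitting.

\section{Theory}
\subsection{Independent Demand}

Put $c_0=1+e/(e-1)<2.59$. For levels $s(X)$, define
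\[
 U(s)=(p+H_1)\,\E\max_k(C_k-s_k)^++\sum_kh_k\,\E(s_k-C_k).
\]
By \eqref{eq:cost} and \eqref{eq:max}, $G(s)\le U(s)$.

\begin{theorem}[Depth-free guarantee]
\label{thm:constant}
Assume (I). Let $\kappa\ge1$, and let the levels $t_k(X)$ satisfy
\begin{equation}
 \Pbb(C_k>t_k\mid X)\le\frac{\kappa H_k}{p+\kappa H_k},\qquad
 \Pbb(C_k\ge t_k\mid X)\ge\frac{H_k}{\kappa p+H_k}.
 \label{eq:band}
\end{equation}
Then $G(t)\le U(t)\le\kappa c_0G^*/\alpha$. In particular, the suffix rule costs at most $c_0G^*/\alpha$.
\end{theorem}

The proof is in Appendix~\ref{app:constant}. The factor $\kappa$ allows an error in the odds at every echelon, and these errors do not accumulate. The next result identifies the best constant.

\begin{theorem}[Exact price under independence]
\label{thm:two}
\leavevmode
\begin{itemize}
\item[(a)] For every $\varepsilon>0$ there is a $\delta>0$, depending on $\varepsilon$ only, with the following property. Assume (I) and $H_1\le\delta p$. If, given $X$, every window is infinitely divisible without negative jumps, then the suffix rule costs at most $(2+\varepsilon)G^*$.
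\item[(b)] For every $\alpha\in(0,1)$ and $\varepsilon>0$ there is a cost vector with service level $\alpha$ for which every marginal rule costs at least $(2-\varepsilon)G^*>0$ on some instance. The instance can have i.i.d.\ Poisson per-period demand and integer lead times.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:two}. Part (a) is uniform over depths, holding-cost profiles and demand laws. It covers normal demand and every nonnegative infinitely divisible law, including compound Poisson, negative binomial and Gamma laws. The familiar choices of levels behave very differently.

\begin{proposition}[Standard levels have no guarantee]
\label{prop:standard}
Fix $p$ and $H_1$. On Poisson demand:
\begin{itemize}
\item[(a)] Bonferroni calibration and the rule $b_k=\beta_k$ can cost $(\frac12-o(1))\,nG^*$ or more as $n\to\infty$;
\item[(b)] for $n=2$ and all small $h_2$, the rule $b_k=\alpha_k$ and the Shang--Song average can cost $\frac13\sqrt{p/h_2}\,G^*$ or more.
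\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:standard}.

\begin{remark}[The distributional hypothesis is needed]
Take $p>1$ and $(H_1,H_2,H_3)=(\frac p{p-1},1,\frac12)$. Let $D_0\sim\operatorname{Bernoulli}(1/p)$, $D_1=0$ and $D_2\sim\operatorname{Bernoulli}(1/2)$ be independent. The suffix levels are $(0,1,2)$. They give $B=D_0$ and $(I_1,I_2,I_3)=(0,1,1-D_2)$, so they cost $9/4$. The levels $(1,1,1)$ cost $1$. Thus Theorem~\ref{thm:two}(a) does not extend to all independent windows.
\end{remark}

\subsection{Dependent Demand}

We now allow any joint law of demands and information. Recursive selection still gives the optimum.

\begin{proposition}[Survivor quantiles are optimal]
\label{prop:sequential}
If $s$ satisfies \eqref{eq:nested}, then its base-stock policy minimizes $\E[c(x)\mid\F_n]$ over all policies.
\end{proposition}

This is a form of the classical single-unit argument \citep{muharremoglu}. It is also related to the representation theorem of \citet{bank}. Appendix~\ref{app:unit} gives a short proof. Marginal rules see the same information as the sequential rule, but their loss now grows with depth. Put
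\[
 R_n=\frac{1+\sqrt{4n-3}}2,\qquad\text{so that}\qquad R_n=1+\frac{n-1}{R_n}.
\]

\begin{theorem}[Exact price under dependence]
\label{thm:dependent}
Let $n\ge2$.
\begin{itemize}
\item[(a)] Let $R=R_n$ or $R=1+\sqrt{1+\log(H_1/H_n)}$. For every joint law, the marginal rule
\[
 b_k=\frac{p+H_{k+1}}{p+RH_k}
\]
costs at most $R\,(1+H_2/p)\,G^*$.
\item[(b)] Let $\varepsilon>0$ and $H_k=p\eta^k$, with $\eta$ sufficiently small. Every marginal rule costs at least $(R_n-\varepsilon)G^*>0$ under some joint law.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:dependent}. At high service, the price of marginal calibration over all cost vectors is therefore exactly $R_n$. For two echelons it is the golden ratio. In the hardest instance, a demand surge remains possible for a random number of stages, so the required safety stock is itself random. Theorem~\ref{thm:constant} uses (I) only to exclude such randomness.

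\subsection{Bounded Selection}

The sequential rule uses $n$ rounds to reach the optimum. A bounded number comes arbitrarily close.

\begin{theorem}[Few rounds suffice]
\label{thm:rounds}
Assume (I), with windows that are atomless given $X$. If $\sqrt r>H_1/p$, then for at least one of its $r$ offsets the $r$-round rule costs at most
\[
 \frac{(1+r^{-1/2})^2}{1-r^{-1/2}H_1/p}\;G^*.
\]
\end{theorem}

The proof is in Appendix~\ref{app:rounds}. The bound involves neither $n$ nor $H_1/H_n$. In the fresh-fold design of \citet{yang}, each round of refitting consumes one fold. For a cost tolerance $\varepsilon$, Theorem~\ref{thm:rounds} supplies population targets that need $O((\alpha\varepsilon)^{-2})$ folds in place of $n$.

\section{Learning Application}

The suffix level of echelon $k$ minimizes the ordinary pinball risk
\[
 L_k(f)=\E\bigl[p\,(C_k-f(X))^++H_k\,(f(X)-C_k)^+\bigr].
\]
Let $\hat s_1,\ldots,\hat s_n$ be any integrable fitted functions of the context. We treat them as fixed, and they may be misspecified. Their total excess risk over all measurable functions is
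\[
 \Delta=\sum_{k=1}^n\Bigl[L_k(\hat s_k)-\inf_fL_k(f)\Bigr].
\]
To calibrate them, compute the score $Z=\max_{1\le k\le n}(C_k-\hat s_k(X))$ on $N$ fresh i.i.d.\ cycles. Let $\hat u$ be the $\lceil(N+1)\alpha\rceil$-th smallest score, and add $\hat u$ to every level.

\begin{theorem}[Service and cost]
\label{thm:learning}
Assume (I) and $N\alpha(1-\alpha)\ge8$. Averaging over the calibration sample and a new cycle, the levels $\hat s+\hat u$ satisfy $\Pbb(B=0)\ge\alpha$ and
\[
 \E\,G(\hat s+\hat u)\le
 \left(1+\frac6{\sqrt{N\alpha(1-\alpha)}}\right)
 \frac{\bigl(\sqrt{c_0G^*}+\sqrt\Delta\bigr)^2}{\alpha}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:learning}. The shift step is suggested by the common-shift identity of \citet{yang}. Their excess-cost theorem can give a vanishing gap, but it needs density, margin and sensitivity conditions. Theorem~\ref{thm:learning} accepts a constant factor and needs none of them. Its service guarantee is for the customer and does not cover the shorter prefixes in \eqref{eq:nested}.

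\section{Related Work}

The optimality of echelon base-stock policies is due to \citet{clark}; see \citet{chen} and \citet{vanhoutum} for the average-cost model and its fractile equations. Newsvendor approximations were developed by \citet{shang}, \citet{gallegoozer} and \citet{chao}. The restriction--decomposition heuristic of \citet{gallegozipkin} splits a chain into single stocking points, and we use their decomposition inequality for blocks. These papers give instance-dependent bounds and numerical evidence. Our bounds are uniform over instances.

The closest worst-case result is that of \citet{levi17}. Their balancing policies achieve factors between two and three for serial systems, over finite horizons and with correlated demand. Those policies balance expected future costs anew in every period and are not specified by quantile levels. Their guarantees therefore say nothing about newsvendor rules or marginal calibration. \citet{hu} gives a tight guarantee for batch-ordering policies with two stages. \citet{zhang} bound the sample size of sample average approximation for serial systems without contexts.

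Conformal methods for nested events control coverage, either by reusing one sample \citep{li} or by using fresh folds \citep{yang}. Both papers show advantages over Bonferroni calibration. We quantify the advantage in cost against every choice of marginal levels. The Beta law of conformal coverage appears in \citet{vovk}. Relative cost bounds for a single sample quantile are due to \citet{levi07} and were made exact by \citet{besbes}.

Our proofs borrow three standard devices. The first is the single-unit decomposition \citep{axsater,muharremoglu}. The second is the break-even argument for rent-or-buy problems \citep{karlin}. The third is averaging over shifted partitions \citep{hochbaum}.

\section{Conclusion}

The value of recursive selection depends on how demand information evolves. Under independence it is worth at most a constant factor, and a bounded number of rounds recovers nearly all of it. Under general dependence it can be worth a factor of about $\sqrt n$. In both settings the marginal levels must be chosen with care.

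Some questions remain. For arbitrary independent windows at high service, we place the best marginal ratio only between $2$ and $2.59$. We do not know whether the rate $r^{-1/2}$ is optimal. Our lower bounds concern one quantile per echelon, at levels chosen from the costs; rules that also exploit known lead times may do better on i.i.d.\ demand. Finally, these are worst-case results, and the Shang--Song heuristic may well be cheaper on typical instances.

\section*{AI Use Statement}
This paper, including its proofs, was produced by an AI system. The proofs have not been checked by a proof assistant.

\appendix

\section{Proofs}

Whenever (I) is assumed, we condition on $X$, suppress it, and average over it at the end. Then $C_k$ is independent of $\F_k$.

\subsection{Proof of Proposition~\ref{prop:sequential}}
\label{app:unit}

We write the cost as an integral of stopping costs and then solve each stopping problem. The later proofs reuse the first step.

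\paragraph{Follow one unit.}
Fix a policy $x$ and $y\in\mathbb R$. Let $\tau$ be the largest $k\ge1$ with $x_k\le y$, and put $\tau=0$ if there is none. Since $\{\tau\ge k\}=\{x_k\le y\}\in\F_k$, this is a stopping time as $k$ runs from $n$ down to $0$. Define
\begin{equation}
 c_y(\tau)=H_{\tau+1}\one\{Y\le y\}+(p+H_{\tau+1})\one\{Y>y,\ \tau\ge1\}.
 \label{eq:unit}
\end{equation}
We have $O_k=\int\one\{x_0\le y<x_k\}\,dy$ and $B=\int\one\{x_1\le y<Y\}\,dy$. Also $\sum_kh_k\one\{y<x_k\}=H_{\tau+1}$, and $x_0\le y$ holds exactly when $Y\le y$ or $\tau\ge1$. Hence
\[
 c(x)=\int_{\mathbb R}c_y(\tau)\,dy .
\]
Put $r_k=\Pbb(Y>y\mid\F_k)$. For $k\ge1$, \eqref{eq:unit} gives
\begin{align}
 \E[c_y(\tau)\mid\F_k]&=H_{k+1}+pr_k&&\text{on }\{\tau=k\},\label{eq:stop}\\
 \E[c_y(\tau)\mid\F_k]&\ge H_k(1-r_k)&&\text{on }\{\tau<k\}.\label{eq:go}
\end{align}
We write $\sigma$ for the stopping time of the base-stock policy under study and $\tau$ for that of a competitor. Thus $\sigma$ is the largest $k$ with $q_k\le y$, or $0$.

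\paragraph{Identify the value process.}
Let $E_k=\{Y\le q_j\text{ for }1\le j\le k\}$, which is the event in \eqref{eq:nested}. Put
\[
 V_k=(p+H_1)\,\Pbb(E_k\cap\{Y\le y\}\mid\F_k)-p(1-r_k).
\]
Then $V_0=H_1\one\{Y\le y\}=c_y(0)$. By \eqref{eq:nested}, $V_k\le H_{k+1}+pr_k$, with equality on $\{q_k\le y\}$. Since $E_k\subseteq E_{k-1}$, also $V_k\le\E[V_{k-1}\mid\F_k]$, with equality on $\{q_k>y\}$.

So $V_n,\ldots,V_0$ is a submartingale, and a martingale up to $\sigma$. Optional stopping and \eqref{eq:stop} give
\[
 \E[c_y(\tau)\mid\F_n]\ge\E[V_\tau\mid\F_n]\ge V_n=\E[V_\sigma\mid\F_n]=\E[c_y(\sigma)\mid\F_n].
\]
Integrating over $y$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:constant}}
\label{app:constant}

Fix any competitor $x$, and let $B$ and $O_k$ refer to it. Let $q_k=Y-C_k+t_k$. We charge each of the two terms of $U(t)$ to $G(x)$.

\paragraph{Bound the backlog.}
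Fix $y$. On $\{1\le\sigma\le\tau\}$, \eqref{eq:unit} gives $p\one\{Y>y\}\le c_y(\tau)$. The event $\{\sigma=k>\tau\}$ belongs to $\F_k$, and $q_k\le y$ on it. The first inequality in \eqref{eq:band} and \eqref{eq:go} then give
\[
 pr_k\le\kappa H_k(1-r_k)\le\kappa\,\E[c_y(\tau)\mid\F_k].
\]
Summing over these disjoint events yields $p\,\Pbb(\sigma\ge1,\,Y>y)\le\kappa\,\E c_y(\tau)$. Integrate over $y$ and use $p+H_1=p/\alpha$:
\begin{equation}
 (p+H_1)\,\E\max_k(C_k-t_k)^+\le\frac\kappa\alpha\,G(x).
 \label{eq:backlog}
\end{equation}

\paragraph{Compare safety stocks.}
Put $a_k=t_k-\E C_k$ and $\xi_k=q_k-x_k$. The first is a constant, and the second is $\F_k$-measurable. If $\xi_k$ is small, the competitor holds stock. Indeed $O_k\ge(x_k-Y)^+$ and $\E[x_k-Y\mid\F_k]=a_k-\xi_k$, so Jensen's inequality gives
\begin{equation}
 \E O_k\ge\E(a_k-\xi_k)^+\ge\int_0^{a_k^+}\Pbb(\xi_k\le z)\,dz .
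 \label{eq:holds}
\end{equation}
If $\xi_k$ is large, the competitor risks a backlog, because
\begin{equation}
 B\ge Y-x_k=C_k-t_k+\xi_k .
 \label{eq:risk}
\end{equation}
The second inequality in \eqref{eq:band} implies $\Pbb(C_k\ge t_k)\ge\alpha H_k/(\kappa p)$. As $C_k$ and $\xi_k$ are independent,
\begin{equation}
 \Pbb(\xi_k>z)\le\min\Bigl\{1,\frac{g(z)}{H_k}\Bigr\},
 \qquad g(z):=\frac{\kappa p}\alpha\,\Pbb(B>z).
 \label{eq:tail}
\end{equation}

\paragraph{Sum over echelons.}
Fix $z\ge0$. Put $K=\{k:a_k>z\}$ and $A(z)=\sum_{k\in K}h_k$. For $k\in K$ we have $H_k\ge\sum_{j\in K,\,j\ge k}h_j$. Since $u\mapsto\min\{1,g(z)/u\}$ is nonincreasing, \eqref{eq:tail} gives
\[
 \sum_{k\in K}h_k\Pbb(\xi_k>z)\le\int_0^{A(z)}\min\Bigl\{1,\frac{g(z)}u\Bigr\}\,du\le g(z)+\frac{A(z)}e .
\]
The last step uses $g\log(A/g)\le A/e$ when $A>g>0$; the other cases are immediate. Therefore
\[
 \Bigl(1-\frac1e\Bigr)A(z)\le g(z)+\sum_{k:\,a_k>z}h_k\Pbb(\xi_k\le z).
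\]
Integrate over $z\ge0$ and apply \eqref{eq:holds}:
\[
 \Bigl(1-\frac1e\Bigr)\sum_kh_ka_k^+\le\frac\kappa\alpha\,p\,\E B+\sum_kh_k\E O_k\le\frac\kappa\alpha\,G(x).
\]
Together with \eqref{eq:backlog}, this gives $U(t)\le\kappa c_0G(x)/\alpha$. The suffix levels satisfy \eqref{eq:band} with $\kappa=1$. \qed

\subsection{Proof of Theorem~\ref{thm:two}}
\label{app:two}

The factor $e/(e-1)$ above allows for fluctuations in $\xi_k$. For infinitely divisible demand, moderate fluctuations force occasional large ones, which a competitor cannot afford at high service. The following lemma makes this precise.

\begin{lemma}[Fluctuations force an upper tail]
\label{lem:tail}
For every $\varepsilon\in(0,1)$ there is a $\psi(\varepsilon)>0$ with the following property. Let $S_0=0,S_1,\ldots,S_m$ be partial sums of independent infinitely divisible variables without negative jumps. Let $\xi=\max_j(S_j-d_j)$ for real constants $d_j$. If $w>0$, $\Pbb(\xi\le z)\ge\varepsilon$ and $\Pbb(\xi>z+\varepsilon w)\ge\varepsilon$, then $\Pbb(\xi>z+w)\ge\psi(\varepsilon)$.
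\end{lemma}

\begin{proof}
Shift and rescale so that $z=0$ and $w=2/\varepsilon$. Consider a summand with Gaussian variance $v$ and L\'evy measure $\nu$. By the L\'evy--It\^o decomposition it equals a constant plus $T+J$. Here $T$ is the Gaussian part plus the compensated sum of $\min(u,1)$ over the jumps $u$, and $J$ is the sum of $(u-1)^+$. Call
\[
 \operatorname{Var}T=v+\int\min(u,1)^2\,\nu(du)
\]
the \emph{mass} of the summand. The mass bounds $\Pbb(J\ne0)$. By infinite divisibility, a summand can be split into two independent variables of the same type that share its mass in any given proportion.

\emph{Remove a small initial mass.}
Put $\mu=\varepsilon/4$. If the total mass is at most $\mu$, select every summand. Otherwise let $j^*$ be the first index at which the cumulative mass exceeds $\mu$. Select the summands before $j^*$, together with a part of summand $j^*$, so that the selected mass is exactly $\mu$. Define $\tilde S_j$ and $\tilde\xi$ by replacing each selected variable with its constant. Let $T_j$ be the sum of the selected $T$-terms up to index $j$. Then $(T_j)$ is independent of $(\tilde S_j)$, and $S_j\ge\tilde S_j+T_j$.

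With probability at least $1-\mu$, all selected $J$-terms vanish. By Kolmogorov's inequality, $\max_j|T_j|\le1$ with probability at least $1-\mu$. Hence $|\xi-\tilde\xi|\le1$ with probability at least $1-\varepsilon/2$, and the hypotheses give
\[
 \Pbb(\tilde\xi\le1)\ge\varepsilon/2,\qquad\Pbb(\tilde\xi>1)\ge\varepsilon/2 .
\]
So $\tilde\xi$ is not constant, and $j^*$ exists. For $j<j^*$, the term $\tilde S_j-d_j$ is a constant, and the first inequality shows that it is at most $1$. By the second, with probability at least $\varepsilon/2$ some $j\ge j^*$ has $\tilde S_j-d_j>1$. For all such $j$ we have $T_j=T_m$. Independence gives
\[
 \Pbb(\xi>w)\ge\frac\varepsilon2\,\Pbb(T_m\ge w).
\]

\emph{Bound the tail of the removed part.}
For $\lambda>0$ and $0\le u\le1$, we have $\lambda^2u^2/2\le e^{\lambda u}-1-\lambda u\le e^\lambda u^2$. Thus
\[
 \mu\lambda^2/2\le\log\E e^{\lambda T_m}\le\mu e^\lambda .
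\]
Choose $\lambda=\lambda(\varepsilon)$ with $\mu\lambda^2/2-\log2\ge\lambda w$. The Paley--Zygmund inequality gives
\[
 \Pbb(T_m\ge w)\ge\Pbb\bigl(e^{\lambda T_m}\ge\tfrac12\E e^{\lambda T_m}\bigr)\ge\tfrac14\exp(-\mu e^{2\lambda}).
\]
This bound depends only on $\varepsilon$.
\end{proof}

\paragraph{Part (a): sharpen the safety-stock bound.}
Fix $\varepsilon\in(0,1/4)$ and $0<\delta<\min\{\varepsilon,\psi(\varepsilon)/2\}$. Use the notation of Appendix~\ref{app:constant}, with $\kappa=1$ and $t$ the suffix levels. By the classical fact in Section~\ref{sec:setup}, we may take the competitor to have constant finite levels $s$. Then
\[
 \xi_k=\max_{j\ge k}(C_j-C_k+t_k-s_j)
\]
has the form in Lemma~\ref{lem:tail}.

Let $m_k$ be the lower median of $C_k$, and put $w_k=t_k-m_k\ge0$. Define
\[
 z_k=\inf\{z\ge0:g(z)\le(1-\varepsilon)H_k\}.
\]
By right-continuity and \eqref{eq:tail}, $\Pbb(\xi_k\le z_k)\ge\varepsilon$. Since $\Pbb(C_k\ge m_k)\ge1/2$, \eqref{eq:risk} also gives
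\[
 \Pbb(\xi_k>z+w_k)\le2\,\Pbb(B>z)\qquad\text{for every }z.
\]
At $z=z_k$ the right side is at most $2H_k/p\le2\delta<\psi(\varepsilon)$. If $w_k>0$, the lemma therefore forces $\Pbb(\xi_k>z_k+\varepsilon w_k)<\varepsilon$. Integrate the tail of $\xi_k$ over $[z_k,z_k+\varepsilon w_k]$, then up to $z_k+w_k$, and then beyond. Whether or not $w_k=0$, this gives
\[
 \E\xi_k\le z_k+2\varepsilon w_k+2\E B .
\]
Now $a_k=\E\xi_k+\E(x_k-Y)\le\E\xi_k+\E O_k$ and $w_k=a_k+\E C_k-m_k$. Hence
\begin{equation}
 (1-2\varepsilon)a_k\le\E O_k+z_k+2\varepsilon(\E C_k-m_k)+2\E B .
 \label{eq:sharp}
\end{equation}

We sum this with weights $h_k$. If $z_k>z\ge0$, then $H_k<g(z)/(1-\varepsilon)$. The $h_k$ of all such indices sum to at most $g(z)/(1-\varepsilon)$. Integrating over $z$ gives
\[
 \sum_kh_kz_k\le\frac{p\,\E B}{(1-\varepsilon)\alpha}.
\]
A median minimizes the mean absolute deviation, and $C_k$ is independent of $\F_k$. So
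\[
 \E C_k-m_k\le\E|C_k-m_k|\le\E|x_k-Y|\le\E O_k+\E B .
\]
As $H_1\le p$, this gives $\sum_kh_k(\E C_k-m_k)\le G(x)$. Finally $H_1\E B\le\varepsilon G(x)$ and $1/\alpha\le1+\varepsilon$. Combining \eqref{eq:backlog} and \eqref{eq:sharp},
\[
 U(t)\le\left[1+\varepsilon+\frac1{1-2\varepsilon}\left(\frac{1+\varepsilon}{1-\varepsilon}+4\varepsilon\right)\right]G(x).
\]
The bracket tends to $2$ as $\varepsilon\to0$, which proves (a).

\paragraph{Two estimates for Poisson demand.}
Let the windows be independent Poisson variables, and put $\lambda_k=\E C_k$. A marginal rule has $s_k=0$ if $\lambda_k\le\zeta_k:=-\log b_k$, and $s_k\ge1$ otherwise. Let $m$ be the largest index with $s_m=0$, where $s_0=0$. Then $B\ge C_m$. On $\{Y=0\}$, $O_k\ge1$ for every $k>m$. Hence
\begin{equation}
 G(s)\ge p\lambda_m+H_{m+1}e^{-\lambda_n}.
 \label{eq:poisson-lower}
\end{equation}
The zero levels cost $p\lambda_n$. The levels $\one\{j\ge k\}$ keep at most one unit on hand, at stage $k$, and have $B\le C_{k-1}+(C_n-1)^+$. Therefore, for every $k$,
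\begin{equation}
 G^*\le\min\bigl\{p\lambda_n,\ H_k+p\lambda_{k-1}+p\lambda_n^2/2\bigr\}.
 \label{eq:poisson-upper}
\end{equation}
Also $G^*>0$ when $\lambda_n>0$, because $c(x)\ge\min(p,h_n)\,|x_n-Y|$.

\paragraph{Part (b): defeat every choice of levels.}
Normalize $p=1$, so that $\alpha$ fixes $H_1$. Take $n$ large, $\theta=3/(n-2)$, and $\eta<H_1/4$ small. Let $H_2,\ldots,H_n$ decrease from $4\eta$ to $\eta$ in steps of $\theta\eta$. For a given $b$ there are three cases.

\emph{Case 1: $\zeta_n\ge2\eta$.} Take $\lambda_j=0$ for $j<n$ and $\lambda_n=2\eta$. Then $m=n$, so $G(s)\ge2\eta$, while $G^*\le\eta+2\eta^2$.

\emph{Case 2: $\zeta_k\ge H_k$ for some $2\le k<n$.} Take $\lambda_j=0$ for $j<k$, $\lambda_k=H_k$, and $\lambda_j=2H_k$ for $j>k$. Then $m\ge k$. If $m>k$, we have $G(s)\ge2H_k$. If $m=k$, we have $G(s)\ge H_k+(1-\theta)H_ke^{-8\eta}$. In both cases $G^*\le H_k(1+8\eta)$.

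\emph{Case 3: neither holds.} Take $\lambda_1=0$ and $\lambda_j=2\eta$ for $j\ge2$. Then $m<n$ and $G^*\le2\eta$. If $m\ge2$, then $H_m>\zeta_m\ge2\eta$, so $G(s)\ge2\eta+(2-\theta)\eta e^{-2\eta}$. If $m\le1$, then $G(s)\ge4\eta e^{-2\eta}$.

In every case the ratio is at least $2-O(\theta+\eta)$, uniformly in $b$. To obtain i.i.d.\ periods, replace $\lambda$ by a nearby positive, strictly increasing rational vector. Round $\lambda_n$ down in Case 1, round $\lambda_k$ down in Case 2, and round up in Case 3. The restrictions on $m$ persist, and the bounds \eqref{eq:poisson-lower}--\eqref{eq:poisson-upper} are continuous in $\lambda$. All increments are now integer multiples of one small per-period mean. \qed

\subsection{Proof of Proposition~\ref{prop:standard}}
\label{app:standard}

For (a), take $h_k=h=H_1/n$ and $\lambda_k=\lambda=2h/p$ for all $k$. For large $n$, both rules have $b_k>1-h/p>e^{-\lambda}$. So $m=0$ in \eqref{eq:poisson-lower}, and they cost at least $H_1e^{-\lambda}$. By \eqref{eq:poisson-upper}, $G^*\le2H_1/n$.

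For (b), take $\lambda_1=0$ and $\lambda_2=\lambda=\sqrt{h_2/p}$. For small $h_2$ we have $e^{-\lambda}>\alpha_2$, so the $\alpha_2$-quantile of $C_2$ is $0$. Also $\Pbb(C_2\ge2)\le h_2/(2p)<1-\beta_2$, so the $\beta_2$-quantile is at most $1$. Both rules therefore have $s_2\le1/2$ and $B\ge C_2/2$. They cost at least $p\lambda/2$, while \eqref{eq:poisson-upper} gives $G^*\le3h_2/2$.

Both examples can be approximated with i.i.d.\ periods as above. If demand arrives in batches of two, the ratios are unchanged and the average needs no rounding. \qed

\subsection{Proof of Theorem~\ref{thm:dependent}}
\label{app:dependent}

\paragraph{Part (a): check the choice of $R$.}
Put $\omega_j=h_j/(RH_j-H_{j+1})$. Both values of $R$ satisfy
\begin{equation}
 \omega_1\le1,\qquad1+\sum_{j=2}^n\omega_j\le R .
 \label{eq:omega}
\end{equation}
Indeed $\omega_j\le1/R$, which gives the first inequality and settles $R=R_n$. For the other value, use $\omega_j\le h_j/((R-1)H_j)$ and $\sum_jh_j/H_j\le1+\log(H_1/H_n)=(R-1)^2$.

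\paragraph{Compare the stopping times.}
Fix $y$ and a competitor, and use the notation of Appendix~\ref{app:unit}. For the marginal rule, $q_k\le y$ exactly when $r_k\le1-b_k$. On $\{\sigma=\tau\}$ the two costs agree.

On $\{\sigma=k>\tau\}\in\F_k$, the inequality $r_k\le1-b_k$ rearranges to
\[
 H_{k+1}+pr_k\le RH_k(1-r_k).
\]
By \eqref{eq:stop} and \eqref{eq:go}, the rule's conditional cost is at most $R$ times the competitor's.

On $\{\tau=k>\sigma\}\in\F_k$, \eqref{eq:unit} gives
\[
 c_y(\sigma)\le H_{k+1}+\sum_{j=1}^kh_j\one\{\sigma<j,\,Y\le y\}+(p+H_2)\one\{\sigma\ge1,\,Y>y\}.
\]
The event $\{\sigma<j\}$ belongs to $\F_j$, and $r_j>1-b_j$ on it. There
\[
 h_j(1-r_j)\le\frac{h_jb_j}{1-b_j}\,r_j=\omega_j(p+H_{j+1})\,r_j .
\]
So the $j$-th summand has conditional expectation at most $\omega_j(p+H_2)\Pbb(\sigma<j,\,Y>y\mid\F_k)$. For $j=1$ this event is disjoint from $\{\sigma\ge1\}$. By \eqref{eq:omega},
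\[
 \E[c_y(\sigma)\mid\F_k]\le H_{k+1}+(p+H_2)Rr_k\le R\Bigl(1+\frac{H_2}p\Bigr)(H_{k+1}+pr_k).
\]
The last factor is the competitor's conditional cost, by \eqref{eq:stop}. Summing over the events and integrating over $y$ proves (a).

\paragraph{Part (b): construct a possible surge.}
Normalize $p=1$. Let $Y=D_0\in\{0,1\}$, and let all other windows be zero. Put $r_k=\Pbb(Y=1\mid\F_k)$ and $\rho_k=R_nH_k<1$. A marginal rule has $q_k=0$ if $r_k\le1-b_k$, and $q_k=1$ otherwise. In both instances below $Y$ is not constant, so $G^*>0$.

\emph{Case 1: $1-b_k\ge\rho_k$ for some $k$.}
Let $\Pbb(Y=1)=\rho_k$. Reveal nothing to echelons $n,\ldots,k$, and reveal $Y$ afterwards. The rule has $q_k=0$ and costs at least $\rho_k$. The policy with $x_j=1$ for $j\ge k$ and $x_j=Y$ for $j<k$ costs at most $H_k$. The ratio is at least $R_n$.

\emph{Case 2: $1-b_k<\rho_k$ for every $k$.}
Start with $r_n=\rho_n$. For $k\ge3$, let the value $r_k=\rho_k$ move to $r_{k-1}=\rho_{k-1}$ with probability $\eta$, and to $0$ otherwise. Zero is absorbing. Put $r_1=r_2$, and draw $Y$ with success probability $r_1$. This is a martingale, and we let it generate the filtration. The zero policy costs $\rho_n$.

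For $k\ge2$, the rule has $x_k=1$ on $\{r_k=\rho_k\}$, which has probability $\rho_n/\rho_k$. If also $Y=0$, then $O_k=1$. Hence
\[
 h_k\E O_k\ge h_k\frac{\rho_n}{\rho_k}(1-\rho_k)\ge\frac{(1-\eta)(1-\rho_k)}{R_n}\,\rho_n .
\]
On $\{r_1=\rho_2\}$, the target $q_1$ is a constant. If it is $0$, the backlog cost is $\rho_n$. If it is $1$, then $h_1\E O_1\ge h_1\rho_n(1-\rho_2)/\rho_2\ge\rho_n$ for small $\eta$. The ratio is therefore at least
\[
 1+\frac{n-1}{R_n}(1-\eta)(1-\rho_2),
\]
which tends to $R_n$ as $\eta\to0$.

Side information is not essential. Taking $D_k=\eta'r_k$ for $1\le k<n$ makes past demand generate the same filtration. This changes all quantiles and costs by $O(\eta')$, and $\eta'$ can be arbitrarily small. \qed

\subsection{Proof of Theorem~\ref{thm:rounds}}
\label{app:rounds}

We reduce to geometrically separated costs and bound the rule by the sum of its block optima. We then compare that sum with an arbitrary policy.

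\paragraph{Round and merge.}
By the first form of \eqref{eq:cost}, rounding multiplies the cost of every policy by a factor in $[1,1+\eta]$. After rounding, $h_k=0$ except at the most upstream stage of each group. Raise every $x_k$ to its value at that stage. By the last form of \eqref{eq:cost}, this does not increase the cost.

So the merged system has optimum at most $(1+\eta)G^*$, and each of its policies costs no more in the original system. It satisfies (I), has the same $H_1$, and has $H_{k+1}\le H_k/(1+\eta)$. We work in the merged system from now on.

\paragraph{Stack the blocks.}
Fix an offset, with block boundaries $0=m_0<m_1<\cdots<m_L=n$. Let $G_l^*$ be the optimal cost of block $l$. Put $S_l=G_1^*+\cdots+G_l^*$, $S_0=0$ and $S=S_L$. The windows are atomless, so \eqref{eq:nested} has a solution in each block. By Proposition~\ref{prop:sequential} it attains $G_l^*$.

The stacked policy costs at most $S$, by the argument of \citet{gallegozipkin}. It suffices to treat one cut $m$ and iterate. Put $W_k=C_k-s_k$ and $M_k=\max_{k\le j\le m}W_j$. Let $B'=\max_{j\ge m}(W_j-W_m)$, the backlog of the upper part alone. By \eqref{eq:max}, the stocks $I_k$ with $k>m$ equal those of the upper part alone. For $k\le m$,
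\[
 Y-x_k=\max(M_k,\,W_m+B').
\]
Hence $I_k\le M_{k-1}-M_k$ and $B\le M_0+B'$. Here $M_{k-1}-M_k$ and $M_0$ are the stock and backlog of the lower part alone. The cost is therefore at most the sum of the two separate costs.

\paragraph{Compare the block optima with any policy.}
Fix a policy $x$. Put $f_k=\E[Y\mid\F_k]$ and $v_l=x_{m_l}-f_{m_l}+S_l/p$. Define
\[
 \Phi_l=\E\Bigl[pB+\sum_{k\le m_l}H_kI_k+\sum_{i<l}H_{m_i+1}v_i^+\Bigm|\F_{m_l}\Bigr].
\]
We prove $\Phi_l\ge S_l$ by induction. The case $l=0$ is clear. Since $B\ge Y-x_{m_l}$, we always have $\Phi_l\ge p(f_{m_l}-x_{m_l})=S_l-pv_l$. Writing $v^-=(-v)^+$, the induction hypothesis therefore improves to $\Phi_l\ge S_l+pv_l^-$.

Put $m=m_l$ and $m'=m_{l+1}$. The tower property gives
\begin{equation}
 \Phi_{l+1}\ge S_l+\E\Bigl[pv_l^-+H_{m+1}v_l^++\sum_{m<k\le m'}H_kI_k\Bigm|\F_{m'}\Bigr].
 \label{eq:induction}
\end{equation}
The total demand of block $l+1$ is $Y'=C_{m'}-C_m$, and (I) gives $f_m=f_{m'}+Y'-\E Y'$. The quantities
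\[
 x_k'=x_k-f_{m'}+\E Y'+S_l/p,\qquad m<k\le m',
\]
form a policy for that block, with $x'_{m+1}-Y'=v_l+I_{m+1}$. Its cost is
\[
 p(v_l+I_{m+1})^-+H_{m+1}(v_l+I_{m+1})^++\sum_{m+1<k\le m'}H_kI_k .
\]
This is at most the bracket in \eqref{eq:induction}. The block's windows are independent of $\F_{m'}$. By Proposition~\ref{prop:sequential}, the conditional expectation of this cost is thus at least $G_{l+1}^*$. This completes the induction.

Now $v_0^+=0$, and Jensen's inequality gives $\E v_l^+\le\E O_{m_l}+S/p$. Taking expectations in $\Phi_L\ge S$ yields
\begin{equation}
 \Bigl(1-\frac1p\sum_{\text{cuts }m}H_{m+1}\Bigr)S\le G(x)+\sum_{\text{cuts }m}H_{m+1}\E O_m ,
 \label{eq:cuts}
\end{equation}
where the cuts are $m_1,\ldots,m_{L-1}$.

\paragraph{Average over offsets.}
First average \eqref{eq:cuts} over the context. Let $S_{\min}$ be the smallest resulting value of $S$ among the $r$ offsets. The inequality remains true with $S_{\min}$ in place of $S$; if its coefficient is negative, this is trivial. Each $m\in\{1,\ldots,n-1\}$ is a cut for exactly one offset. The geometric separation gives
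\[
 \sum_{m\ge1}H_{m+1}\le\frac{H_1}\eta,\qquad
 \sum_{m\ge1}H_{m+1}O_m=\sum_kI_k\sum_{m\ge k}H_{m+1}\le\frac1\eta\sum_kH_kI_k .
\]
Since $1/(r\eta)=\eta$, averaging over offsets gives $(1-\eta H_1/p)S_{\min}\le(1+\eta)G(x)$. Take the infimum over $x$ and include the factor $1+\eta$ from rounding. \qed

\subsection{Proof of Theorem~\ref{thm:learning}}
\label{app:learning}

We first bound the cost before calibration and then the effect of the shift.

\paragraph{Clip the fitted levels.}
Fix $\kappa>1$ and a context, and let $F_k$ be the conditional cdf of $C_k$. Let $t_k^-$ and $t_k^+$ be its lower quantiles at $p/(p+\kappa H_k)$ and $\kappa p/(\kappa p+H_k)$. Let $t_k$ be the point of $[t_k^-,t_k^+]$ nearest to $\hat s_k$. Then $t$ satisfies \eqref{eq:band}. Changing one coordinate at a time gives $U(\hat s)\le U(t)+\sum_ke_k$, where
\[
 e_k=h_k(\hat s_k-t_k^+)^++\frac p\alpha\int_{\min(\hat s_k,\,t_k^-)}^{t_k^-}(1-F_k(u))\,du .
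\]
The conditional pinball risk has right derivative $H_kF_k-p(1-F_k)$. Above $t_k^+$, this is at least $(1-1/\kappa)H_kF_k\ge(1-1/\kappa)\alpha h_k$. Below $t_k^-$, it is at most $-(1-1/\kappa)p(1-F_k)$. So the conditional excess risk of $\hat s_k$ is at least $(1-1/\kappa)\alpha e_k$.

Average over the context and apply Theorem~\ref{thm:constant}:
\[
 \alpha\,G(\hat s)\le\kappa c_0G^*+\frac\kappa{\kappa-1}\,\Delta .
\]
The infimum of the right side over $\kappa>1$ is $(\sqrt{c_0G^*}+\sqrt\Delta)^2$.

\paragraph{Verify service.}
Let $Q$ be the quantile function of $Z$, and put $m=\lceil(N+1)\alpha\rceil$. The assumption on $N$ gives $2\le m\le N-1$. With or without ties, $\hat u$ has the law of $Q(V)$, where $V\sim\operatorname{Beta}(m,N+1-m)$. By \eqref{eq:max}, there is no backlog exactly when $Z\le\hat u$. This has probability at least $\E V=m/(N+1)\ge\alpha$.

\paragraph{Bound the cost of the shift.}
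A common shift $u$ leaves $I_2,\ldots,I_n$ unchanged. Hence $G(\hat s+u)$ is a nonnegative constant plus $(p+H_1)\ell_\alpha(u)$, where
\[
 \ell_v(u)=\E\bigl[v(Z-u)^++(1-v)(u-Z)^+\bigr].
\]
The point $Q(v)$ minimizes $\ell_v$. Comparing the coefficients of $\ell_\alpha$ and $\ell_V$ in both directions gives $\ell_\alpha(Q(V))\le\Theta\,\ell_\alpha(0)$. Here $\Theta$ is the larger of $V(1-\alpha)/(\alpha(1-V))$ and its reciprocal. Thus $\E G(\hat s+\hat u)\le\E\Theta\cdot G(\hat s)$.

Put $\chi=\Theta+\Theta^{-1}-2$. Then $\Theta-1=\sqrt{\Theta\chi}$ and $\sqrt\Theta\le1+\sqrt\chi$, so $\Theta\le1+\sqrt\chi+\chi$. A direct calculation gives
\[
 \alpha(1-\alpha)\,\E\chi=\E\Bigl[\frac{\alpha^2}V+\frac{(1-\alpha)^2}{1-V}-1\Bigr]
 =\frac{N\alpha^2}{m-1}+\frac{N(1-\alpha)^2}{N-m}-1\le\frac8N .
\]
The last step uses $m-1\ge N\alpha-2$, $N-m\ge N(1-\alpha)-2$ and $\min\{N\alpha,N(1-\alpha)\}\ge4$. Therefore $\E\chi\le8/(N\alpha(1-\alpha))\le1$, and
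\[
 \E\Theta\le1+2\sqrt{\E\chi}\le1+\frac6{\sqrt{N\alpha(1-\alpha)}} .
\]
Combining this with the bound on $G(\hat s)$ proves the theorem. \qed

\end{document}
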